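# Minimax Exponents for Individualized Dose Intervals When the Outcome Threshold Is the Unknown Conditional Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability dose interval (PDI) contains the doses at which a patient's outcome exceeds a threshold with probability at least $\alpha$. Chen, Li and Yu (2022) learn PDIs at a nearly root-$n$ rate when the threshold is given, but their simulations personalize it by fitting $S(x)=E(Y\mid X=x)$. We find the minimax exponent for this target. Suppose that the density of the $d$ covariates and the propensity score are bounded above and below, $S$ is $s$-smooth, and the bounded outcome has a $\beta$-smooth conditional density. Suppose also that the PDI is one-sided, with boundary in a known class of small entropy, such as a Besov ball of smoothness above $d$. Then the minimax excess risk is $n^{-\kappa+o(1)}$, where

$$\kappa=\min\Big\{\frac12,\ \frac{(1+\min(\beta,1))\,s}{2s+d},\ \frac{1+Ds/d}{2+D}\Big\},\qquad D=\frac{d}{\min(s,1)}+\frac1\beta .$$

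The lower bound holds in randomized trials whose success probability is linear in the dose and whose boundary is one of two constants. The last term disappears when the covariate density is known. For rough $S$, the excess risk converges polynomially faster than the optimal risk can be estimated.

## 1 INTRODUCTION

A dose is acceptable only relative to some standard for a good outcome. When prognosis varies widely, a common standard may be out of reach for some patients and be met at every dose by others. A natural remedy is to compare each patient with the average outcome of similar patients under current practice.

Chen, Li and Yu (2022), henceforth CLY, do this in their simulations, where the threshold is a regression estimate of $E(Y\mid X=x)$. Their theory treats the threshold as given. It bounds the excess risk by $n^{-\delta/(2\delta+d)}$ for a boundary of Besov smoothness $\delta$, which approaches $n^{-1/2}$ as $\delta$ grows.

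We determine how far this guarantee extends when the threshold is the unknown conditional mean. If the outcome density is merely bounded, the exponent equals that of estimating $S$, however simple the boundary is. Smoother outcome densities permit polynomial improvements. In general, the exponent $1/2$ is attainable exactly when $2s\min(\beta,1)\ge d$.

For rough $S$, the structure of the PDI problem produces a further exponent. Since the response crosses the level $\alpha$ once for every patient, reweighting patients leaves the optimal interval unchanged. Our estimator exploits this by keeping only patients who have an unusually close match in the data. It then pays both for the scarcity of matches and for estimating an outcome density from the patients it kept. Our main lower bound shows that no method avoids either cost.

## 2 PROBLEM SETUP

### 2.1 Settings and Assumptions

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X\in[0,1]^d$, dose $A\in[0,1]$ and outcome $Y\in[-1,1]$. Their joint density is $p(x)\pi(a\mid x)q(y\mid a,x)$. Under the causal assumptions of CLY, $q(\cdot\mid a,x)$ is also the conditional density of the potential outcome $Y(a)$. Fix $\alpha\in(0,1)$ and put

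$$S(x)=E(Y\mid X=x),\qquad \mu(a,x)=P\{Y>S(x)\mid A=a,X=x\}-\alpha .$$

For $\gamma>0$, the Hölder norm $\|\cdot\|_{C^\gamma}$ controls the derivatives up to order $k=\lceil\gamma\rceil-1$ and the $(\gamma-k)$-Hölder constants of those of order $k$. For $\gamma=0$ it is the supremum norm. Fix $s>0$, $\beta\ge0$ and a sufficiently large constant $L\ge L_0(\alpha,\beta,s,d)$. The model $\mathcal P$ consists of the laws satisfying four conditions.

**(A1)** $1/L\le p(x)\le L$ and $1/L\le\pi(a\mid x)\le L$.

**(A2)** $\|q(\cdot\mid a,x)\|_{C^\beta(\mathbb R)}\le L$ for all $a,x$.

**(A3)** $\|S\|_{C^s}\le L$.

**(A4)** For some $f^*\in\mathcal F$, $\mu(a,x)$ has the same sign as $a-f^*(x)$ for all $a,x$.

When the response is continuous in the dose, the sign pattern in (A4) is equivalent to conditions (C1) and (C2) of CLY. The optimal PDI is $[f^*(x),1]$. We assume no smoothness of $p$ or $\pi$, and none of $q$ in $(a,x)$.

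The class $\mathcal F$ is known, consists of measurable $[0,1]$-valued functions, and contains the constants $1/3$ and $2/3$. For each $u\in(0,1]$, it can be covered by $e^{L/u}$ supremum-norm balls of radius $u$. Examples are affine boundaries and the balls of $B^\delta_{1,\infty}$ used by CLY, when $\delta>d$ (Edmunds and Triebel, 1996).

A policy assigns a set of doses $\Gamma(x)$ to each patient. The inverse-propensity-weighted risk of CLY equals

$$R(\Gamma)=\alpha(1-\alpha)+E\int_0^1\mu(a,X)\big[1-\alpha-1\{a\in\Gamma(X)\}\big]\,da. \tag{1}$$

We identify a function $f$ with the policy $[f(x),1]$. The excess risk is

$$\mathcal E(\Gamma)=R(\Gamma)-R(f^*)=E\int_0^1|\mu(a,X)|\,1\{a\in\Gamma(X)\,\triangle\,[f^*(X),1]\}\,da .$$

Write $\bar\beta=\min(\beta,1)$, $\bar s=\min(s,1)$ and $D=d/\bar s+1/\beta$. Define

$$\kappa_1=\frac{(1+\bar\beta)s}{2s+d},\qquad \kappa_2=\frac{1+Ds/d}{2+D},\qquad \kappa_0=\min(\tfrac12,\kappa_1),\qquad \kappa=\min(\kappa_0,\kappa_2).$$

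For $\beta=0$ we take $\kappa_2=s/d$.

### 2.2 Related work

**Dose policies**: Chen, Zeng and Kosorok (2016) learn a single optimal dose, and Cai et al. (2021) learn interval-valued rules. For a given threshold, PDI learning is a weighted form of classification with a smooth boundary (Mammen and Tsybakov, 1999). We know of no earlier minimax result for a threshold that must be estimated.

**Nuisance functions**: Undersmoothed corrections computed on separate samples go back to Robins et al. (2008) and Newey and Robins (2018). The exponent $2s/(2s+d)$ is that of a bilinear functional with nuisance smoothness $s$ and $0$ (Robins et al., 2009). Kennedy et al. (2024) obtain related rates for treatment effects. Our lower bounds for $\kappa_1$ adapt such mixture arguments and the moment matching of Lepski, Nemirovski and Spokoiny (1999).

**Rough covariate densities**: Close pairs are used for variance estimation by Robins et al. (2008) and Shen et al. (2020). Hou and Li (2026) study how design smoothness affects pointwise treatment-effect estimation. We also recall two ideas from 2026 preprints on variance estimation, which we cite from memory. Dobriban et al. combine close pairs with a local polynomial at a coarser scale, and Aronow and Lopatto randomize the design jointly with the regression function to prove a lower bound. We use both ideas, but no result from those papers. What is new here is the exponent $\kappa_2$, in which matching distance and outcome smoothness interact, and the two-part construction that proves it sharp.

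## 3 DIRECT POLICY LEARNING WITH AN ESTIMATED THRESHOLD

### 3.1 Corrected Labels

Split the data into four parts $\mathcal D_0,\dots,\mathcal D_3$. At the cost of constants, we let each have size $n$. Put

$$h_j=2^{-j},\qquad \tau_j=(nh_j^d)^{-1/2},\qquad \sigma=n^{-s/(2s+d)} .$$

The *level-$j$ fit* is the least-squares polynomial of degree $\lceil s\rceil-1$ on each dyadic cube of side $h_j$, set to zero where it is not unique. Choose $j_0$ with $h_{j_0}\asymp n^{-1/(2s+d)}$. The pilot estimate $\tilde S$ is the level-$j_0$ fit on $\mathcal D_0$.

Below we specify a weight $\omega\ge0$, bandwidths $b_j\le1$, and estimates $\hat S_{j_0-1}=\tilde S,\hat S_{j_0},\dots,\hat S_{j_*}$ of decreasing bias. Let $K$ be a bounded, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. With $\Delta_j=\hat S_j-\hat S_{j-1}$, the corrected label is

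$$Z(x,y)=\omega(x)\Big[1\{y>\tilde S(x)\}-\alpha-\sum_{j=j_0}^{j_*}\frac1{b_j}K\Big(\frac{y-\tilde S(x)}{b_j}\Big)\Delta_j(x)\Big].$$

The estimator $\hat f$ maximizes

$$\hat M(f)=\frac1n\sum_{i\in\mathcal D_3}Z(X_i,Y_i)\,1\{A_i\ge f(X_i)\}$$

over a smallest $\varepsilon$-net of $\mathcal F$ in supremum norm. It uses $s$ and $\beta$, but not the propensity score.

### 3.2 Unknown Covariate Density

Let $\varepsilon=n^{-\kappa}$. If $\beta>0$ and $s<d/2$, put

$$t=n^{-(1-2s/d)/(2+D)},\quad b=t^{1/\beta},\qquad\text{so that}\qquad n^{-s/d}t=(nt^D)^{-1/2}=n^{-\kappa_2}. \tag{2}$$

Otherwise put $t=b=1$.

Choose $j_1$ with $nh_{j_1}^d\asymp\log^2n$. For $j_0\le j\le j_1$, let $\hat S_j$ be the level-$j$ fit on $\mathcal D_1$, and let $b_j=b\tau_j$.

Next take dyadic cubes of side $rh_{j_1}$, where $r\le1$ and $r\asymp t^{1/\bar s}$. The *matches* of $x$ are the observations $(X',Y')$ of $\mathcal D_2$ in the same small cube as $x$. Set $j_*=j_1+1$, $b_{j_*}=b$, and

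$$\omega(x)=\frac{\#\{\text{matches of }x\}}{n(rh_{j_1})^d},\qquad \hat S_{j_*}(x)=\hat S_{j_1}(x)+\operatorname*{avg}_{\text{matches}}\{Y'-\hat S_{j_1}(X')\}.$$

Patients without a match have $Z=0$.

### 3.3 Known Covariate Density

Let $\varepsilon=n^{-\kappa_0}$ and $\omega=1$, and choose $j_*$ with $h_{j_*}\asymp n^{-2/(2s+d)}$. Let $\Pi_j$ be the kernel of the orthogonal projection in $L_2(dx)$ onto the level-$j$ piecewise polynomials. For $j_0\le j\le j_*$, set

$$\hat S_j(x)=\frac1n\sum_{l\in\mathcal D_1}\frac{\Pi_j(x,X_l)Y_l}{p(X_l)},\qquad b_j=\frac{\tau_j+\tau_j^2}{\max(1,\tau_{j_*}+\tau_{j_*}^2)} .$$

## 4 THEORETICAL RESULTS

All proofs are in the supplement.

### 4.1 Convergence Rate

**Theorem 4.1.** *The estimator of Section 3.2 satisfies*

$$\sup_{\mathcal P}E\,\mathcal E(\hat f)\le Cn^{-\kappa}(\log n)^C,$$

*where $C$ depends only on $\alpha,\beta,s,d,L$. If $p$ is known, the estimator of Section 3.3 satisfies the same bound with $\kappa_0$ in place of $\kappa$.*

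The exponent $\kappa_2$ arises from a simple balance. Matching keeps about $nr^d$ patients, and smoothing in $y$ leaves an effective sample size of $nr^db$. The bias that these two steps control is about $n^{-s/d}(r^{\bar s}+b^\beta)$.

### 4.2 Lower Bound

Let $\mathcal P_0\subset\mathcal P$ contain the laws in which $A$ is uniform and independent of $X$, and

$$\mu(a,x)=\vartheta(x)(a-f^*),\qquad \vartheta>0,\qquad f^*\in\{1/3,\,2/3\}.$$

The next theorem shows that this small submodel already determines both exponents.

**Theorem 4.2.** *For every $\zeta>0$ and all large $n$, every data-dependent policy $\hat\Gamma$ satisfies*

$$\sup_{\mathcal P_0}E\,\mathcal E(\hat\Gamma)\ge n^{-\kappa-\zeta}.$$

*Over the laws in $\mathcal P_0$ with $X$ uniform, the same holds with $\kappa_0$ in place of $\kappa$.*

**Corollary 4.2.1.** *Over $\mathcal P$, the minimax excess risk is $n^{-\kappa+o(1)}$. It is $n^{-\kappa_0+o(1)}$ when $p$ is revealed to the learner. In both cases the exponent is $1/2$ if and only if $2s\bar\beta\ge d$.*

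For the last statement, note that $\kappa_1\ge1/2$ exactly when $2s\bar\beta\ge d$, and that $\kappa_2$ is a weighted average of $1/2$ and $s/d$.

If $\beta\ge1$, then $\kappa_1$ is the same weighted average with $D$ replaced by the smaller number $d/s$. Hence $\kappa<\kappa_0$ whenever $\beta\ge1$ and $s<d/2$. In that range, knowing the covariate density improves the exponent, whereas knowing the propensity score does not. Moreover, $\kappa$ keeps increasing with $\beta$ there, while $\kappa_0$ stops at $\beta=1$.

### 4.3 Learning Is Faster Than Evaluation

Policy learning bounds are often derived from uniform estimates of the risk. The following result shows that this route can be too slow here.

**Theorem 4.3.** *For every $\zeta>0$ and all large $n$, every estimator $\hat R$ satisfies*

$$\sup E\,|\hat R-R(f^*)|\ge n^{-s/d-\zeta},$$

*where the supremum is over the laws in $\mathcal P_0$ with $f^*=1/3$.*

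If $2s<\bar\beta d$, then $\kappa>s/d$. For example, take $d=10$, $s=2$ and $\beta=1$.

| Task | Exponent |
|---|---|
| Estimate $S$ (the usual regression exponent) | $1/7\approx0.143$ |
| Estimate the optimal risk, $p$ unknown | at most $1/5$ |
| Learn the PDI, $p$ unknown | $16/65\approx0.246$ |
| Learn the PDI, $p$ known | $2/7\approx0.286$ |

## 5 CONCLUSION

Under (A1)–(A4), we have found the minimax exponent for one-sided PDIs whose threshold is the conditional mean. The nearly root-$n$ guarantee of CLY carries over exactly when $2s\min(\beta,1)\ge d$. Otherwise it cannot be restored by randomization, by a monotone response, or by a smoother boundary.

Our bounds leave a factor $n^{o(1)}$ undetermined. The estimator needs the smoothness indices, and we do not claim that the search over $\mathcal F$ is efficient. The lower bounds let the shape of the outcome distribution vary between patients. They therefore do not apply under a parametric error model, such as the Gaussian one simulated by CLY. Thresholds defined by conditional percentiles remain to be studied.

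### References

Aronow, P. M. and Lopatto, P. (2026). On rates attainable under random design: a negative answer to a problem of Robins. Preprint, cited from memory.

Cai, H., Shi, C., Song, R., and Lu, W. (2021). Jump interval-learning for individualized decision making. arXiv:2111.08885.

Chen, G., Li, X., and Yu, M. (2022). Policy learning for optimal individualized dose intervals. *AISTATS*. arXiv:2202.12234.

Chen, G., Zeng, D., and Kosorok, M. R. (2016). Personalized dose finding using outcome weighted learning. *JASA*, 111:1509–1521.

Dobriban, E., Mukherjee, R., Robins, J. M., and Wang, Z. (2026). Preprint on two-scale variance estimation in random-design regression, cited from memory.

Edmunds, D. E. and Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

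Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 52.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Annals of Statistics*, 27.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48.

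---

# Supplementary Material

## A PROOF OF THE UPPER BOUND

Write $u\lessapprox v$ for $u\le C(\log n)^Cv$, and take $n$ large. There are $O(\log n)$ levels. In both constructions, $\int\omega=1$ and $\max(\sigma^{1+\bar\beta},n^{-1/2})\le\varepsilon$. Supremum norms are taken over $\{\omega>0\}$.

### A.1 The Threshold Estimates

Let $\mathcal G$ be the $\sigma$-field generated by $\mathcal D_0$ and, when $p$ is unknown, by the covariates in $\mathcal D_1$ and $\mathcal D_2$.

**Lemma A.1.** *In both constructions there are decompositions $\hat S_j=S+B_j+N_j$ and events $\Omega\subset\Omega_0\in\mathcal G$ with the following properties. The event $\Omega$ is determined by $\mathcal D_0,\mathcal D_1,\mathcal D_2$, and $P(\Omega^c)\le C/n$.*

1. *On $\Omega$, $\|\tilde S-S\|_\infty\lessapprox\sigma$ and $\|B_{j_*}\|_\infty+\sum_jb_j^\beta\|B_j-B_{j-1}\|_\infty\lessapprox\varepsilon$.*
2. *On $\Omega$, $\|Z\|_\infty\lessapprox n\varepsilon^2$ and $\int\omega\sum_j|\Delta_j|\lessapprox1$.*
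3. *Let $g$ be a $\mathcal G$-measurable function with $|g|\le1$. On $\Omega_0$ and given $\mathcal G$, each $\int g\,\omega N_j$ is a sum of at most $2n$ independent centered terms bounded by $C/n$.*

*Proof.* For the pilot, take $B_{j_0-1}=\tilde S-S$ and $N_{j_0-1}=0$.

**Unknown $p$.** For a dyadic cube $Q$ of level at most $j_1$, form the Gram matrix of the monomials rescaled to $Q$, summing over the sample points in $Q$ and dividing by $n|Q|$. We have $n|Q|\ge c\log^2n$. By (A1) and Bernstein's inequality, with probability $1-C/n$ all these matrices have eigenvalues in $[1/C,C]$, for each of $\mathcal D_0,\mathcal D_1,\mathcal D_2$.

On this event, each $Q$ holds at most $Cn|Q|$ points. The level-$j$ fit is $\sum_lW_{jl}(x)Y_l$, where $|W_{jl}|\le C\tau_j^2$ and $W_{jl}$ vanishes outside the cube containing $X_l$. Let $\eta_l=Y_l-S(X_l)$ and $N_j=\sum_lW_{jl}\eta_l$.

On each cube, $B_j$ is the polynomial fitted to the Taylor remainder of $S$, minus that remainder. This polynomial is $O(h_j^s)$ and its gradient is $O(h_j^{s-1})$. Hence, for $x,x'$ in one cube,

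$$|B_j(x)|\le Ch_j^s,\qquad |B_j(x)-B_j(x')|\le Ch_j^s\big(|x-x'|/h_j\big)^{\bar s}. \tag{3}$$

Hoeffding's inequality, applied to the polynomial coefficients, gives $\|N_j\|_\infty\le C\tau_j\sqrt{\log n}$ for all $j\le j_1$ with probability $1-C/n$. The same argument on $\mathcal D_0$ gives the pilot bound, because $\tau_{j_0}\asymp h_{j_0}^s\asymp\sigma$. Let $\Omega_0$ require the Gram bounds and the pilot bound. Let $\Omega$ also require the bounds on $N_j$.

At the last level, averaging over matches, put

$$B_{j_*}(x)=\operatorname{avg}\{B_{j_1}(x)-B_{j_1}(X')\},\qquad N_{j_*}(x)=N_{j_1}(x)+\operatorname{avg}\{\eta'-N_{j_1}(X')\}.$$

By (3), $\|B_{j_*}\|_\infty\lessapprox n^{-s/d}t$. The sequence $\tau_j^\beta h_j^s$ is geometric, so it is largest at $j_0$ or $j_1$. The sum in claim 1 is therefore $\lessapprox\sigma^{1+\beta}+n^{-s/d}t$. Also $n^{-s/d}t\le\varepsilon$. This follows from (2) when (2) applies, and from $s/d\ge\kappa$ otherwise. Claim 1 follows.

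On $\Omega$ we have $\omega\le Cr^{-d}$, $\|\Delta_j\|_\infty\lessapprox\tau_j\le1$ for $j\le j_1$, and $\|\Delta_{j_*}\|_\infty\le C$. Thus $\|Z\|_\infty\lessapprox1/(r^db)\le Cn\varepsilon^2$, and claim 2 holds.

For $j\le j_1$, the coefficient of $\eta_l$ in $\int g\,\omega N_j$ is at most $C\tau_j^2\int_Q\omega\le C/n$ in absolute value, where $Q$ is the level-$j$ cube containing $X_l$. At level $j_*$ there is the further term

$$\frac1n\sum_{\mathcal D_2}\bar g(X')\{\eta'-N_{j_1}(X')\},$$

where $\bar g$ averages $g$ over small cubes. Every residual again has a coefficient of size at most $C/n$. This proves claim 3.

**Known $p$.** Let $\Omega_0$ be the pilot bound. Put $B_j=\Pi_jS-S$ and $N_j=\hat S_j-\Pi_jS$, so that $|B_j|\le Ch_j^s$. The kernel $\Pi_j$ is bounded by $Ch_j^{-d}$ and vanishes unless its arguments share a cube. This gives claim 3 and $\int|\hat S_j|\le C$.

By Bernstein's inequality, $\|N_j\|_\infty\lessapprox\tau_j+\tau_j^2$ for all $j$ with probability $1-C/n$. Let $\Omega$ also require this. Then

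$$\|Z\|_\infty\lessapprox1+\tau_{j_*}^2\le C(1+n\sigma^4)\le Cn\varepsilon^2,$$

which completes claim 2. Finally, $b_j^\beta h_j^s$ is log-convex in $j$, so it is largest at $j_0$ or $j_*$. It is thus at most $C\max(\sigma^{1+\beta},\sigma^2)$. Since also $h_{j_*}^s\asymp\sigma^2$, claim 1 holds. ∎

### A.2 Proof of Theorem 4.1

Let $\bar\omega=E\omega$, which takes values in $[1/L,L]$, and put

$$M(f)=E\big[\bar\omega(X)\mu(A,X)1\{A\ge f(X)\}\big].$$

By (A1) and (A4),

$$L^{-2}\mathcal E(f)\le M(f^*)-M(f)\le L^2\|f-f^*\|_\infty .$$

Since $\mathcal E\le1$, it suffices to prove $E[1_\Omega\max_f|\hat M(f)-M(f)|]\lessapprox\varepsilon$, where $f$ ranges over the net.

Using nets of radii $2^{-k}$, write each $1\{a\ge f(x)\}$ as a telescoping sum of links $g_0,\dots,g_{k_*}$ with $2^{-k_*}\asymp\varepsilon$. The link $g_k$ belongs to a fixed set of at most $\exp(C2^k)$ functions. It satisfies $|g_k|\le1$ and $\sup_x\int|g_k|\,da\le C2^{-k}$.

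**Sampling error.** Condition on the first three parts, and let $\bar M(f)$ be the conditional mean of $\hat M(f)$. Since $q\le L$, each kernel factor in $Z$ has bounded conditional absolute mean. Claim 2 gives $E|Zg_k|\lessapprox2^{-k}$ on $\Omega$, and hence $E(Zg_k)^2\lessapprox n\varepsilon^22^{-k}$. Bernstein's maximal inequality yields

$$E\big[1_\Omega\max_f|\hat M-\bar M|\big]\lessapprox\sum_{k\le k_*}(\varepsilon+\varepsilon^22^k)\lessapprox\varepsilon .$$

**Bias.** Let $\tilde q=q(\tilde S(x)\mid a,x)$, and let $\tilde q_j$ be the conditional mean of $b_j^{-1}K\{(Y-\tilde S(x))/b_j\}$. By (A2), $|\tilde q_j-\tilde q|\le Cb_j^\beta$ and

$$P\{Y>\tilde S(x)\mid a,x\}-\alpha=\mu+\tilde q\,(S-\tilde S)+O(|S-\tilde S|^{1+\bar\beta}).$$

Since $\sum_j\Delta_j=\hat S_{j_*}-\tilde S$, it follows that

$$E(Z\mid a,x)=\omega\Big[\mu-\tilde q\,(B_{j_*}+N_{j_*})-\sum_j(\tilde q_j-\tilde q)\Delta_j+O(|S-\tilde S|^{1+\bar\beta})\Big].$$

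Substitute $\Delta_j=B_j-B_{j-1}+N_j-N_{j-1}$. By claim 1 and $\int\omega=1$, the remainder and the terms in $B_j$ contribute $\lessapprox\varepsilon$ to $\bar M(f)$, uniformly on $\Omega$.

**Auxiliary noise.** Each of the $O(\log n)$ terms in $N_j$ is $\omega N_j$ times a bounded $\mathcal G$-measurable function. By claim 3, its integral against $g_k\,p\,\pi$ is conditionally sub-Gaussian with scale $C2^{-k}/\sqrt n$ on $\Omega_0$. Its expected maximal contribution is therefore at most $C\sum_k2^{-k/2}/\sqrt n\le C/\sqrt n$.

It remains to replace $\omega\mu$ by $\bar\omega\mu$. The integral of their difference against $g_k\,p\,\pi$ is an average over $\mathcal D_2$ of independent centered terms bounded by $C2^{-k}$. The same bound applies to it. Adding the contributions proves the theorem. ∎

## B PROOFS OF THE LOWER BOUNDS

Throughout, $A$ is uniform and independent of $X$, and $f\in\{1/3,2/3\}$. We fix a large integer $J$. Generic constants $c,C$ may depend on $J$, but the model bound $L$ does not.

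### B.1 Building Blocks

Choose a smooth density $q_0$ supported in $(-1,1)$, with mean zero and $\int_0^1q_0=\alpha$, that equals a constant $c_0>0$ on some interval $[-2r_0,2r_0]$. Choose smooth functions $g_0,g_1$ supported in $\{r_0\le|y|\le2r_0\}$ such that

$$\int g_0=\int g_1=\int yg_0=0,\qquad \int_0^1g_0=\int yg_1=1,\qquad \int_0^1g_1=c_0 .$$

They exist because $1$, $y$ and $1\{y>0\}$ are linearly independent on that set.

Let $w$ be smooth, even and supported in $[-2r_0,2r_0]$, with $w=1$ on $[-r_0,r_0]$ and $\int w=0$. For $b\le1$, put $w_b(y)=b^\beta w(y/b)$. Given functions $S(x)$, $\lambda(a,x)$ and $\mu(a,x)$, define

$$q=q_0+Sg_1+\lambda w_b+(\mu+b^\beta\lambda S)g_0 . \tag{4}$$

Suppose $|S|\le\min(c_1,br_0)$, $|\lambda|\le c_1$ and $|\mu|\le2c_1$, for a small fixed $c_1$. Then $q$ is a density, $q\ge q_0/2$, and (A2) holds. Its mean is $S$, and

$$\int_S^1q=(\alpha-c_0S)+c_0S-b^\beta\lambda S+(\mu+b^\beta\lambda S)=\alpha+\mu .$$

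So the symbols $S$ and $\mu$ in (4) have their intended meanings.

We may allow $\vartheta\ge0$ in the definition of $\mathcal P_0$. Indeed, adding $\iota(a-f)g_0$ to $q$ preserves $S$ and raises $\vartheta$ by $\iota$. It changes every expected excess risk by $O(n\iota)$, and $\iota$ can be arbitrarily small.

Every dose in $(1/3,2/3)$ is misclassified under one of the two boundaries. Hence every set $\Gamma$ satisfies

$$\sum_f\int_0^1|a-f|\,1\{a\in\Gamma\,\triangle\,[f,1]\}\,da\ge1/36. \tag{5}$$

Take $p=1$, $S=\lambda=0$ and $\mu=cn^{-1/2}(a-f)$. For small $c$, the two sample laws have total variation distance at most $1/2$. By (5), this gives the lower bound $cn^{-1/2}$.

For the remaining bounds, divide $[0,1]^d$ into cubic *cells* of side $h$, where $1/h$ is an integer. Put $m=nh^d$ and $\rho=h^s$. Fix a nonzero smooth function $\psi$ with $0\le\psi\le1$, compactly supported in $(0,1)^d$. We describe each cell in coordinates rescaled to $[0,1]^d$. If $S=\rho\psi G$ on each cell, where $G$ may vary between cells and $\|G\|_{C^s}\le1$, then (A3) holds.

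### B.2 The Exponent $(1+\beta)s/(2s+d)$

Take $p=1$, and choose $h$ so that $m\rho^2\asymp n^{-4/J}$. Let $f_k=1/3$ for even $k$ and $f_k=2/3$ for odd $k$. Choose a smooth function $\phi(u,a)$, supported in $|u|\le2$, such that

$$\int\phi(u,a)\,du=0,\qquad \phi(k/J,a)=c(a-f_k)\quad(k=0,\dots,J).$$

Scale it so that its $u$-derivatives up to order $\lceil\beta\rceil+1$ are small. With $z=\rho\psi(x)$ and $u\in[0,1]$, give a cell the density

$$q=\bar q+uzg_1,\qquad \bar q(y)=q_0(y)-z^\beta(\partial_u\phi)(y/z,a),$$

where $\bar q=q_0$ if $z=0$. This density satisfies (A2). Integration gives $S=uz$ and $\mu=z^{1+\beta}\phi(u,a)$.

Under the prior for $f$, the cells independently take $u=k/J$ with probability $2^{1-J}\binom Jk$, where $k$ ranges over the indices with $f_k=f$. Then $\mu=cz^{1+\beta}(a-f)$ surely. The two laws of $u$ have equal moments of all orders below $J$.

Condition on all covariates and doses. In a cell with $N$ observations, the likelihood ratio to $\bar q$ is $\prod_i(1+uv_i)$. Under $\bar q$, the $v_i$ are independent and centered, with $|v_i|\le C\rho$. Distinct products of the $v_i$ are orthogonal, so the squared $L_2$ distance between the two mixture likelihood ratios is at most

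$$\sum_{k\ge J}\binom Nk(C\rho)^{2k}.$$

Since $E\binom Nk\le m^k/k!$, the expected total variation distance in one cell is at most $C(m\rho^2)^{J/2}\le Cn^{-2}$. There are $o(n^2)$ cells, so the distance between the full mixtures tends to zero. By (5), the minimax excess risk is at least

$$c\rho^{1+\beta}\asymp n^{-(1+4/J)(1+\beta)s/(2s+d)}. \tag{6}$$

### B.3 Reduction to a Single Cell

Fix $t\le1$, a width $b\le1$ with $b^\beta=t$ and $\rho\le br_0$, and a function $\varphi:[0,1]^d\to[0,1]$ with $\int\psi\varphi\ge c$. Put $e(a)=c_1(a-f)$.

A *null density* is a density (4) with $\mu=0$, width $b$ or $1$, $|\lambda|\le c_1$, and $S=\rho\psi G$ for some $\|G\|_{C^s}\le1$. A *null cell* is a density $\ell=p(x)q(y\mid a,x)$, where $q$ is null and $p$ is a probability density with values in $[1/2,3/2]$. The *signal cell* has $p=1$ and outcome density

$$q_f=q_0+\rho t\,\psi\varphi\,e\,g_0 .$$

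Let $T_f=q_f^{\otimes J}$ be the density of $J$ observations from the signal cell. For a function $U$ of $J$ observations, put $\|U\|^2=\int U^2/q_0^{\otimes J}$.

**Lemma B.1.** *Suppose that, for both values of $f$,*

$$T_f+U_f=\sum_k\nu_{f,k}\,\ell_{f,k}^{\otimes J},\qquad \sum_k|\nu_{f,k}|\le\Lambda,\qquad \|U_f\|\le\upsilon,$$

*where the $\ell_{f,k}$ are null cells and the one-observation marginals of $U_f$ vanish. If $m\le1/2$ and $nm^J+C\sqrt{nm}\,\upsilon\le1/2$, then the minimax excess risk over the laws built from these cells is at least $c\rho t/(1+\Lambda)$.*

*Proof.* Integration gives $\sum_k\nu_{f,k}=1$. So $\nu=\nu_{1/3}-\nu_{2/3}$ is a signed measure on null cells of total mass zero. Its positive and negative parts $\nu^\pm$ have a common mass $\Lambda'\le\Lambda$. Let $\delta_f$ be the point mass at the signal cell for $f$, and define

$$\varpi_{1/3}=\frac{\delta_{1/3}+\nu^-}{1+\Lambda'},\qquad \varpi_{2/3}=\frac{\delta_{2/3}+\nu^+}{1+\Lambda'} .$$

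Under hypothesis $f$, draw the cells independently from $\varpi_f$, giving each cell covariate mass $h^d$.

The mixture densities of $J$ observations from one cell differ by $(U_{2/3}-U_{1/3})/(1+\Lambda')$. For $j\le J$ observations, they differ by a marginal of this function, and both are at least $4^{-j}q_0^{\otimes j}$. Marginalization does not increase $\|\cdot\|$. The Kullback–Leibler divergence is thus zero for $j\le1$ and at most $C\upsilon^2$ for $2\le j\le J$.

The allocation of observations to cells has the same law under both hypotheses. The probability that some cell holds more than $J$ observations is at most $h^{-d}m^{J+1}=nm^J$. The expected number of cells holding at least two is at most $nm$. Conditioning on the allocation and applying Pinsker's inequality bounds the total variation distance by $nm^J+C\sqrt{nm}\,\upsilon\le1/2$.

At least half of the cells are empty. Given the data, each empty cell is a signal cell with probability $1/(1+\Lambda')$. By (5), the losses that any policy incurs on the two possible signal cells sum to at least $c\rho th^d$. Summing over empty cells and integrating against the minimum of the two mixture densities proves the claim. ∎

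### B.4 Two Ways to Imitate the Signal

In a null density, the product $b^\beta\lambda S$ multiplies $g_0$ just as a signal would. We exploit this in two ways. The first uses a narrow perturbation in $y$. It works at every covariate configuration, but leaves an error.

**Lemma B.2.** *There is a function $U^0$ such that $T_f+U^0$ is a linear combination of products $q^{\otimes J}$ of null densities, with constant coefficients of total absolute value at most $C$. For every fixed $\mathbf x=(x_1,\dots,x_J)$,*

$$\int(U^0)^2/q_0^{\otimes J}\,d\mathbf a\,d\mathbf y\le C\rho^2t^2b .$$

*Integrating $U^0$ over any $J-1$ of the outcomes gives zero.*

*Proof.* For $|u|,|v|\le1$, take $G=u$, $\lambda=v\varphi e$ and width $b$. The corresponding product is

$$\prod_{i=1}^J\big[q_0+u\rho\psi g_1+v\varphi e\,w_b+uv\,\rho t\psi\varphi e\,g_0\big](x_i,a_i,y_i).$$

Sum the coefficients of $u^kv^k$ over $0\le k\le J$. By polynomial interpolation, this sum is a fixed linear combination of the values of the product on a finite grid in $[-1,1]^2$.

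The terms that use only the first and fourth summands add up to $T_f$. Every other term contains both a factor $\rho\psi g_1$ and a factor $\varphi e\,w_b$. Each of these two factors integrates to zero in $y$. Their squared norms are $O(\rho^2)$ and $O(b^{2\beta+1})=O(t^2b)$, and all other factors have bounded norm. ∎

The second way is exact, but it needs separated covariates and coefficients that depend on $\mathbf x$. To measure such coefficients, define

$$\|H\|_\otimes=\inf\Big\{\sum_k|c_k|:\ H(\mathbf x)=\sum_kc_k\prod_{i=1}^Ju_{ki}(x_i),\ \ |u_{ki}|\le1\Big\},$$

where the sums are countable. This norm is submultiplicative. The *cost* of a function of $J$ observations is the infimum of $\sum_k\|H_k\|_\otimes$ over its representations $\sum_kH_k(\mathbf x)\,q_k^{\otimes J}$ with null densities $q_k$.

**Lemma B.3.** *For all small $t$, one can choose $\varphi$ with $\int\psi\varphi\ge c$ and a symmetric function $\chi(\mathbf x)\in[0,1]$ such that*

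$$\|\chi\|_\otimes+\operatorname{cost}(\chi T_f)\le C\log^{J^2}(1/t),\qquad \int(1-\chi)\le Ct^{d/\bar s}\log^J(1/t).$$

*Only null densities of width $1$ are needed.*

*Proof.* Divide the cell into $N^d$ equal subcubes, with $N$ chosen below. Let $\xi(x)$ be constant on each subcube, with independent uniform signs as values. Put

$$q_{G,\xi}=q_0+\rho\psi Gg_1+\xi e\,w+\xi e\,\rho\psi Gg_0 .$$

This density is null when $\|G\|_{C^s}\le1$. Suppose that the $x_i$ lie in distinct subcubes and that, for each $\xi$, the function $G$ satisfies

$$G(x_i)=t\varphi(x_i)\xi(x_i)\qquad(i=1,\dots,J). \tag{7}$$

Then the $i$th factor of $q_{G,\xi}^{\otimes J}$ equals $q_f+\xi(x_i)(\rho t\psi\varphi g_1+ew)$. The signs $\xi(x_i)$ are independent, so at this $\mathbf x$,

$$E_\xi\,q_{G,\xi}^{\otimes J}=T_f . \tag{8}$$

**Case $s\le1$.** Let $N=\lfloor t^{-1/s}\rfloor$. On each subcube, let $\varphi$ be a rescaled copy of $c\psi$. For small $c$, the function $G=t\varphi\xi$ has $\|G\|_{C^s}\le1$, and it satisfies (7). Also $\int\psi\varphi\to c(\int\psi)^2$ as $t\to0$.

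The indicator that the $x_i$ lie in distinct subcubes is

$$\chi(\mathbf x)=\prod_{i<k}\{1-E_\xi\,\xi(x_i)\xi(x_k)\}.$$

It has $\|\chi\|_\otimes\le2^{J^2}$ and $\int(1-\chi)\le J^2N^{-d}$. Multiplying (8) by $\chi$ proves this case.

**Case $s>1$.** Let $\varphi=1$ and $N>2/t$. We obtain (7) by polynomial interpolation.

Let $\Phi$ be smooth and radially nonincreasing, equal to one for $|z|\le\sqrt d$ and zero for $|z|\ge2\sqrt d$. The function $\Phi_0(z)=\Phi(z)-\Phi(2z)$ is nonnegative and supported in the annulus $\sqrt d/2\le|z|\le2\sqrt d$. It satisfies $\sum_{l\ge0}\Phi_0(2^lz)=1$ for $0<|z|\le\sqrt d$. Let $V$ be a smooth, compactly supported vector field equal to $z/|z|^2$ on that annulus.

Call a symmetric array $\mathbf l=(l_{ik})_{i\ne k}$ of nonnegative integers *admissible* if $t\prod_{k\ne i}2^{l_{ik}}\le1$ for every $i$. There are at most $C\log^{J^2}(1/t)$ admissible arrays. Define

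$$\chi_{\mathbf l}(\mathbf x)=\prod_{i<k}\Phi_0\big(2^{l_{ik}}(x_i-x_k)\big),\qquad \chi=\sum_{\mathbf l\text{ admissible}}\chi_{\mathbf l},$$

$$G_{\mathbf l,\xi,\mathbf x}(z)=t\sum_i\xi(x_i)\prod_{k\ne i}2^{l_{ik}}\big\langle z-x_k,\ V\big(2^{l_{ik}}(x_i-x_k)\big)\big\rangle .$$

Then $\chi$ is symmetric and takes values in $[0,1]$. Suppose $\mathbf l$ is admissible and $\chi_{\mathbf l}(\mathbf x)>0$. All distances $|x_i-x_k|$ are then at least $\sqrt d\,t/2$, so the points lie in distinct subcubes. Moreover, the $(i,k)$ factor equals one at $z=x_i$ and zero at $z=x_k$. Thus (7) holds.

We next bound the cost. For a fixed smooth, compactly supported function $F$,

$$\sup_{l\ge0}\big\|F\big(2^l(x_i-x_k)\big)\big\|_\otimes<\infty .$$

To see this, expand $F(2^l\cdot)$ in a Fourier series on a fixed large cube. The coefficient at $v\in\mathbb Z^d$ is at most $C2^{-ld}(1+2^{-l}|v|)^{-d-1}$ in absolute value, and these bounds have a uniformly bounded sum. Each Fourier mode splits into products of sines and cosines of $x_i$ and of $x_k$.

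It follows that $\|\chi_{\mathbf l}\|_\otimes\le C$. By admissibility, each coefficient of the polynomial $G_{\mathbf l,\xi,\mathbf x}$ also has $\|\cdot\|_\otimes\le C$ as a function of $\mathbf x$.

For polynomials $G$ of degree below $J$, the product $q_{G,\xi}^{\otimes J}$ is a polynomial of degree at most $J$ in the coefficients of $G$. Interpolation on a fixed small grid gives the identity

$$q_{G,\xi}^{\otimes J}=\sum_kP_k(G)\,q_{G_k,\xi}^{\otimes J}\qquad\text{for all such }G.$$

Here the sum is finite, $\|G_k\|_{C^s}\le1$, and the $P_k$ are fixed polynomials in the coefficients. Combining this with (8),

$$\chi_{\mathbf l}T_f=E_\xi\sum_k\chi_{\mathbf l}(\mathbf x)\,P_k(G_{\mathbf l,\xi,\mathbf x})\,q_{G_k,\xi}^{\otimes J}.$$

By submultiplicativity, this has cost at most $C$. Summing over $\mathbf l$ proves the first bound.

For the second bound, suppose the $x_i$ are distinct and $\chi(\mathbf x)<1$. Then $\chi_{\mathbf l}(\mathbf x)>0$ for some inadmissible array, so $\prod_{k\ne i}|x_i-x_k|\le Ct$ for some $i$. For $0<\gamma<d$ we have $\int|x_i-x_k|^{-\gamma}dx_k\le C/(d-\gamma)$. By Markov's inequality, this set has measure at most $Ct^\gamma(d-\gamma)^{-J}$. Take $\gamma=d-1/\log(1/t)$. ∎

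Coefficients that depend on $\mathbf x$ can be produced by varying the covariate density. This is the only step that needs $p$ to be unknown. Write $\operatorname{Sym}$ for the average over permutations of the $J$ observations.

**Lemma B.4.** *If $\|H\|_\otimes<\infty$, then $\operatorname{Sym}H=\sum_kc_k\,p_k^{\otimes J}$, where the $p_k$ are probability densities with values in $[1/2,3/2]$ and $\sum_k|c_k|\le C\|H\|_\otimes$.*

*Proof.* It suffices to treat $H=\prod_iu_i(x_i)$ with $|u_i|\le1$. The polarization identity gives

$$\operatorname{Sym}H=\frac1{2^JJ!}\sum_{\epsilon\in\{\pm1\}^J}\epsilon_1\cdots\epsilon_J\Big(\sum_i\epsilon_iu_i\Big)^{\otimes J}.$$

Write each inner sum as $\bar u+v$, where $\bar u$ is a constant, $\int v=0$, $|\bar u|\le J$ and $|v|\le2J$. Then $(\bar u+v)^{\otimes J}=\sum_k\bar u^{J-k}V_k$, where $V_k$ is the coefficient of $z^k$ in $(1+zv)^{\otimes J}$. Each $V_k$ is a fixed linear combination of the values of this polynomial at $J+1$ points of $[0,1/(4J)]$. At those points, $1+zv$ is a density of the required kind. ∎

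Since $q^{\otimes J}$ is symmetric, $\operatorname{Sym}(Hq^{\otimes J})=(\operatorname{Sym}H)\,q^{\otimes J}$. So the symmetrization of a function of cost $\Lambda$ is a combination of $J$th powers of null cells, with total absolute weight at most $C\Lambda$.

### B.5 Proof of Theorem 4.2

**Uniform covariates.** Section B.1 gives the exponent $1/2$. Since $J$ is arbitrary, (6) gives $\kappa_1$ when $\beta\le1$. The remaining case is $\beta>1$ and $s<d/2$.

Take $t=b=1$, $\varphi=1$ and $h\sim c'n^{-2/(2s+d)}$. Then $m$ decays as a power of $n$, so we can fix $J$ with $nm^J\to0$. Lemma B.2 supplies the representation required by Lemma B.1, with $p=1$ throughout, $\Lambda\le C$ and $\upsilon\le C\rho$. The quantity $nm\rho^2=n^2h^{2s+d}$ is small when $c'$ is small. The resulting lower bound is $c\rho\asymp n^{-2s/(2s+d)}$. This proves the statement for $\kappa_0$.

**Unknown covariate density.** We need only consider $\kappa_2<\kappa_0$, which forces $\beta>0$ and $s<d/2$. Take $t$ and $b$ from (2), and choose $h$ with $m\asymp n^{-2/J}$. Then $\rho\asymp n^{-(1+2/J)s/d}$. We have

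$$n^{-s/d}b^\beta=n^{-\kappa_2}\ge\sigma^{1+\beta}\qquad\text{and}\qquad \sigma\ge n^{-s/d}.$$

Hence $b\ge\sigma$, and the condition $\rho\le br_0$ holds for large $n$.

Use Lemma B.3 on separated configurations and Lemma B.2 on the others:

$$\chi T_f+(1-\chi)(T_f+U^0)=T_f+(1-\chi)U^0 .$$

The left side has cost at most $C\log^{J^2}n$. Symmetrizing and applying Lemma B.4 gives the representation in Lemma B.1, with $\Lambda\le C\log^{J^2}n$ and $U_f=\operatorname{Sym}\{(1-\chi)U^0\}$.

The one-observation marginals of $U_f$ vanish by Lemma B.2. The two savings multiply in the error:

$$\|U_f\|^2\le C\rho^2t^2b\int(1-\chi)\le Cn^{-2s/d}\,t^{2+D}\log^Jn=Cn^{-1}\log^Jn .$$

Therefore $nm\|U_f\|^2\to0$, and also $nm^J\to0$. Lemma B.1 bounds the minimax excess risk below by

$$\frac{c\rho t}{\log^{J^2}n}\asymp\frac{n^{-\kappa_2-2s/(dJ)}}{\log^{J^2}n}.$$

Choosing $J>2s/(d\zeta)$ completes the proof. ∎

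### B.6 Proof of Theorem 4.3

Fix $f=1/3$, and add $e(a)g_0$ to every outcome density. This adds $c_1(a-f)$ to $\mu$ and preserves $S$, so all resulting laws lie in $\mathcal P_0$. Lemma B.3 remains valid, because its algebra is unchanged when $q_0$ is replaced by $q_0+eg_0$.

Choose a constant $t$ small enough that $\int(1-\chi)\le\frac12\int\psi\varphi$. Choose $h$ with $m\asymp n^{-2/J}$.

Apply Lemma B.4 first to $\chi$, and then to the representation of $\chi T_f$ from Lemma B.3. Since $\chi T_f$ is symmetric,

$$\sum_kc_k\,(p_kq_f)^{\otimes J}=\chi T_f=\sum_k\nu_k\,\ell_k^{\otimes J},$$

where $\chi=\sum_kc_kp_k^{\otimes J}$, the $\ell_k$ are modified null cells, and both sums have bounded absolute weight. Subtracting gives a signed measure $\nu$ on cells with bounded total variation and $\int\ell^{\otimes J}d\nu=0$. In particular, $\nu$ has total mass zero.

By (1), $R(f^*)$ is the average over cells of $R_0-c'\rho\,\theta(\ell)$, for constants $R_0$ and $c'>0$. Here $\theta(p_kq_f)=\int\psi\varphi\,p_k$, and $\theta=0$ on modified null cells. Moreover,

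$$\int\theta\,d\nu=\int\chi(\mathbf x)\,\psi(x_1)\varphi(x_1)\,d\mathbf x\ge\tfrac12\int\psi\varphi>0 .$$

Normalize $\nu^+$ and $\nu^-$ to probability measures, and draw the cells independently from one or the other. The two prior means of $R(f^*)$ differ by at least $c\rho$, and both prior standard deviations are $O(\rho h^{d/2})=o(\rho)$.

The two sample laws agree unless some cell holds more than $J$ observations. Their total variation distance is thus at most $nm^J\to0$. Comparing $\hat R$ with the midpoint of the two prior means gives a test whose two error probabilities sum to $1-o(1)$. By Chebyshev's inequality, the worst-case expected error of $\hat R$ is therefore at least $c\rho\asymp n^{-(1+2/J)s/d}$. Choosing $J>2s/(d\zeta)$ proves the theorem. ∎
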